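# Exact Matrix Completion with an Overestimated Rank: Direction–Magnitude Decomposition from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the rank is overestimated, a matrix completion problem has wrong exact fits arbitrarily close to the target. We prove that an imputation variant of the direction–magnitude decomposition (DMD) of Wei, Zhang, Li and He nevertheless converges linearly to the target itself. The method starts from a uniformly random subspace, uses no regularizer, and reuses one sample throughout. We assume noiseless, uniformly sampled entries of a $\mu_0$-incoherent matrix, either rectangular or positive semidefinite (PSD), with dimension $m$ and condition number $\kappa$. For any search rank $r$ at least the true rank, $m\cdot\mathrm{poly}(\mu_0,r,\log(m\kappa))$ entries suffice with probability $0.99$, and accuracy $\varepsilon$ takes $\mathcal O(\kappa\log(m/\varepsilon))$ iterations. For PSD targets, growing stepsizes reduce this to $\mathcal O(\log m\log(2\kappa)+\log(1/\varepsilon))$ iterations, and $\kappa$ then enters the sample size only through $\log\log\kappa$. We also show that the sampled iterates follow the fully observed saddle-to-saddle trajectory for all time. The polynomial dependence of the sample size on the rank is not optimal.

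**Keywords.** matrix completion, overparameterization, direction–magnitude decomposition, random initialization, saddle-to-saddle dynamics

## 1. Introduction

Matrix completion asks for a matrix $A$ of small rank $r_A$, given the entries selected by a random mask $\Omega$ [2]. For a PSD target, the usual scalable approach is gradient descent (GD) on the Burer–Monteiro formulation

$$\min_{Y\in\mathbb R^{m\times r}}\ \tfrac14\|\Omega\odot(YY^\top-A)\|_F^2. \tag{1}$$

Since $r_A$ is rarely known, one takes $r>r_A$. With full observations, this choice only slows GD down [3]. With missing entries, it changes the set of solutions. Increasing an unobserved diagonal entry of $A$ by any amount gives a PSD matrix of rank at most $r_A+1$ with zero loss. Hence no property of the landscape alone can imply recovery, and the algorithm has to select $A$ from a continuum of global minimizers. The existing guarantee for overparameterized GD [4] stops at an error proportional to the initialization scale, and its sample size diverges as that scale tends to zero.

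Wei, Zhang, Li and He [1] write the variable as $X\Theta X^\top$, with an orthonormal direction $X$ and a symmetric magnitude $\Theta$, and update $X$ by a principal component step. They prove linear convergence for $r>r_A$ when $A$ is fully observed. For completion they report experiments only. There the direction no longer decouples from the magnitude, because the matrix whose eigenspace is sought must itself be estimated.

This paper proves that DMD, with a suitable imputation step, selects the right solution. The intuition is that a surplus direction keeps unit length while its magnitude vanishes. The total sampling error along the trajectory is small, so this direction stays close to its random initial position and remains spread over all coordinates. Such a direction cannot carry a nonzero magnitude without the sample detecting it. Table 1 compares the resulting guarantee with earlier ones.

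**Table 1.** Nonconvex completion with one reused sample. EP and OP mean $r=r_A$ and $r>r_A$. Constants are omitted, the success probability is fixed, and $\alpha_0$ is the initialization scale. Here $L=\mathcal O(\log(m\kappa))$, or $L=\mathcal O(\log m+\log\log(3\kappa))$ for PSD targets with growing stepsizes.

| Algorithm | Rank | Start | Entries | Guarantee |
|---|---|---|---|---|
| Spectral continuation [6] | EP | spectral | $m\mu_0r_A\log m$ | linear convergence |
| GD [5] | $r=r_A=1$ | small, random | $m\mu_0^5\log^{22}m$ | linear convergence |
| GD [4] | OP | small; spectral, or random if $r\ge m/2$ | $m\kappa^6\mu_0^4r_A^9\log^2m\log^6\frac1{\alpha_0}$ | error proportional to $\alpha_0$ |
| DMD (Theorem 1) | OP, shown for $r\ge2r_A$ | uniformly random | $m\mu_0^2r^2r_A^6L^5$ | linear convergence |

For incoherent targets and noiseless Bernoulli sampling, our contributions are the following.

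❖ **Exact recovery with an overestimated rank.** Randomly initialized DMD converges linearly to the target from a sample nearly linear in $m$ and polynomial in $r$. To our knowledge, this is the first exact recovery guarantee for an unregularized factorized completion method with $r>r_A$ and a random start.

❖ **Weak dependence on the spectrum.** No eigengap is needed, and the sample size is polylogarithmic in $\kappa$. For PSD targets and growing stepsizes, it is polynomial in $\log\log\kappa$ and the iteration count is logarithmic in $\kappa$.

❖ **Saddle-to-saddle dynamics under sampling.** The sampled and fully observed trajectories from the same starting point stay close forever. This locates the plateaus of the sampled trajectory.

**Notational conventions.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\odot$ for the entrywise product. The Stiefel manifold is $\mathsf{St}(m,r)$, and $\mathrm{dil}(M)=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. The letters $C,c$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$.

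## 2. Related work

**Matrix completion.** Nuclear norm minimization needs no rank information and attains the optimal sample order [8]. When the rank is known, stagewise nonconvex methods reduce or remove the dependence on $\kappa$ [11, 12], and recent ones have nearly optimal [7] or optimal [6] sample size. We do not improve these sample sizes. Our subject is the limit of a plain factorized iteration whose rank is wrong. The closest result is that of Ma and Fattahi [4]. Their sample size does not grow with $r$, whereas ours does, but their overparameterized recovery is approximate. Kim and Chung [5] prove that GD tracks its fully observed trajectory when $r=r_A=1$.

**Separating direction from magnitude.** Linear convergence under overparameterization is known for factorization [1, 13]. It is also known for sensing when the restricted isometry constant is polynomially small in $m$ [14]. A related model shows an exact low-rank bias in experiments [15]. Our iteration combines two classical ingredients: imputation alternated with low-rank updates [16], and Oja's subspace step [17].

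**Proof techniques.** We use the leave-one-out principle [9, 10] and deterministic bounds through the spectral norm of the mask [20]. That the sampling error scales with the current residual underlies [11, 12]. Our reflection argument is a relative of the random sign sequences of [18]. Lemma 12 is a quantitative form of the discrete Levinson theorem of Benzaid and Lutz [19]. The new step is to compare only runs with nearly the same effective initial alignment. This removes the instability of the saddles from both the leave-one-out and the symmetry argument.

## 3. Direction–magnitude decomposition for completion

### 3.1. Observation models

Let $A=U\Sigma U^\top\in\mathbb R^{m\times m}$, where $m\ge3$, $U\in\mathsf{St}(m,r_A)$ and $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_{r_A}>0)$. Put $\kappa=\sigma_1/\sigma_{r_A}$, and assume $\|U\|_{2,\infty}^2\le\mu_0r_A/m$.

*PSD model.* We observe $\Omega\odot A$. The mask is symmetric, with independent Bernoulli($p$) entries on and above the diagonal. Given an estimate $Z$, the imputed matrix is

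$$\mathcal B(Z)=Z+p^{-1}\Omega\odot(A-Z). \tag{2}$$

*Rectangular model.* We observe $\Omega\odot M$, where $M=U_1\Sigma U_2^\top\in\mathbb R^{m_1\times m_2}$ is a compact SVD and the mask has independent Bernoulli($p$) entries. Set $m=m_1+m_2$ and $U=\frac1{\sqrt2}\binom{U_1}{U_2}$, so that $\mu_0$ absorbs the aspect ratio. Then $M$ is twice the upper right block of $A$. Let $\hat M(Z)$ be twice the upper right block of $Z$, and put

$$\mathcal B(Z)=\mathrm{dil}\big(\hat M(Z)+p^{-1}\Omega\odot(M-\hat M(Z))\big). \tag{3}$$

For symmetric $Z$ we have $\|\hat M(Z)-M\|_F\le\sqrt2\|Z-A\|_F$, so it suffices to recover $A$.

### 3.2. DMD optimization

> **Algorithm 1: Overparameterized DMD with imputation**
>
> Draw $X_0$ uniformly from $\mathsf{St}(m,r)$, independently of $\Omega$, and set $Z_{-1}=0$. For $t=0,1,\dots$:
> 1. Impute: $B_t=\mathcal B(Z_{t-1})$.
> 2. Magnitude: $\Theta_t=X_t^\top B_tX_t$ and $Z_t=X_t\Theta_tX_t^\top$.
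> 3. Direction: $X_{t+1}$ is the orthonormal polar factor of $X_t+\eta_tB_tX_t$.

Since $B_t$ is low-rank plus sparse, an iteration costs $\mathcal O(|\Omega|r+mr^2)$ operations.

Algorithm 1 differs from the scheme in [1] in two ways. First, step 3 omits the tangent projection. This changes the new subspace only at second order in $\eta_t$, and it permits long steps. Second, the completion rule stated in [1] evaluates the residual of the direction step at $X_tX_t^\top$, whereas we use $Z_{t-1}$.

The second change makes the target a fixed point, which it need not be under the rule of [1]. Take $r=1$, $u=\mathbf 1/\sqrt m$ and $A=\sigma uu^\top$ with $\sigma\neq1$. The gradient of that rule at $u$ is $(1-\sigma)m^{-3/2}\Omega\mathbf 1$. It is parallel to $u$ only if all rows of $\Omega$ have equal sums.

## 4. Exact recovery by overparameterized DMD

Let $\ell=100\log m$ and $S_t=\sum_{s<t}\eta_s$. We allow any deterministic positive stepsizes with $S_t\to\infty$ and

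$$\eta_t\le\max\{1/\sigma_1,\ S_t/\ell\}\quad\text{(PSD model)},\qquad \eta_t\le1/\sigma_1\quad\text{(rectangular model)}. \tag{4}$$

Progress is measured by $\vartheta_t=\sum_{s<t}\min\{\eta_s\sigma_{r_A},1\}$. Put

$$T_\star=\min\{t:\vartheta_t\ge2\ell\},\qquad L=\log(mT_\star),\qquad q=r-r_A+1.$$

**Theorem 1.** *Consider either model with $r\ge r_A$ and stepsizes satisfying (4). Let $\theta\in(0,1)$, and suppose that*

$$1\ge p\ge C\,\frac{\mu_0^2\,r^4r_A^6L^5}{\theta^2q^2\,m}. \tag{5}$$

*With probability at least $1-\theta^q-m^{-10}$, all iterates of Algorithm 1 are well defined, and*

$$\|X_t\Theta_tX_t^\top-A\|_F\le C\sqrt{r_A}\,\sigma_{r_A}\,e^{-(\vartheta_t-\ell)/10}\qquad\text{whenever }\vartheta_t\ge\ell .$$

**Proof sketch:** The sampling error in $B_t$ is proportional to the residual. With full observations, the residual is bounded by a sequence $e_t$ with $\sum_t\eta_te_t\lesssim r_A^{3/2}\log m$, whatever $\kappa$ is. The total sampling error should therefore be small. It still far exceeds the initial alignment of about $m^{-1/2}$, so it could erase a weak eigenvector before that eigenvector is learned.

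To exclude this, we attach to each run an $r_A\times r$ matrix $\alpha$, its effective initial alignment. Runs with nearly the same $\alpha$ depend stably on the mask and on the starting point, and the possible values of $\alpha$ fall into few classes. Inside a class, changing one row of the mask shows that the iterates stay incoherent. Reflecting the starting frame shows that almost no error passes from unaligned directions into the target space. These two facts force the run to follow the fully observed one. Appendix A gives the full proof.

**Remark 2 (Discussion of Theorem 1).**

*(i) Exact recovery.* One event gives $Z_t\to A$, and the sample size does not depend on the accuracy. The algorithm needs only $p$ and upper bounds on $r_A$ and $\sigma_1$.

*(ii) Dependence on $\kappa$.* With $\eta_t=1/\sigma_1$, error $\varepsilon\sigma_{r_A}$ takes $\mathcal O(\kappa\log(m/\varepsilon))$ iterations, and $L=\mathcal O(\log(m\kappa))$. This is the linear dependence conjectured in [1] for factorization with a separated spectrum. For Algorithm 1 it holds with missing entries and without separation. In the PSD model, equality in (4) gives $T_\star=\mathcal O(\log m\log(2\kappa))$, after which $\mathcal O(\log(1/\varepsilon))$ iterations suffice. If an upper bound $\hat\sigma$ replaces $\sigma_1$, then $\hat\sigma/\sigma_{r_A}$ replaces $\kappa$.

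*(iii) Effect of overparameterization.* For $r\ge2r_A$, condition (5) asks for $\mathcal O(m\mu_0^2r^2r_A^6L^5/\theta^2)$ entries. Passing from $r=r_A$ to $r=2r_A$ improves this sufficient bound by a factor of order $r_A^2$, and lowers the failure term from $\theta$ to $\theta^{r_A+1}$.

## 5. The saddle-to-saddle dynamics under sampling

Let $\bar X_t$ be the iterates of Algorithm 1 from the same $X_0$ when $p=1$. Let $A_\rho$ be the sum of the $\rho$ leading spectral components of $A$. These matrices correspond to saddles of the fully observed problem [1].

**Theorem 3.** *In the setting of Theorem 1, let $\delta\in(0,1]$ and multiply the lower bound in (5) by $\delta^{-2}$. With probability at least $1-\theta^q-m^{-10}$,*

$$\sup_{t\ge0}\|X_tX_t^\top-\bar X_t\bar X_t^\top\|_F\le\delta .$$

*On the same event, if the stepsize is a constant $\eta\le1/\sigma_1$ and $1\le\rho<r_A$, then $\|Z_t-A_\rho\|_F\le C\delta\sqrt{r_A}\,\sigma_\rho$ for every $t$ with*

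$$(1+\eta\sigma_\rho)^t\ge\frac{\sqrt{mr}}{\theta\delta}\qquad\text{and}\qquad(1+\eta\sigma_{\rho+1})^t\le\sqrt{\frac{\delta m}{rr_AL}}. \tag{6}$$

**Proof sketch:** The proof of Theorem 1 compares both runs with an explicit trajectory. On it, the coefficient of the $j$-th eigenvector starts near $m^{-1/2}$ and grows by the factor $1+\eta\sigma_j$ at each step. Condition (6) says that exactly $\rho$ coefficients have become large.

Let $m\to\infty$ with $r,\eta,\theta,\delta$ and the spectrum fixed, and put $t_j=\frac{\log m}{2\log(1+\eta\sigma_j)}$. If $\sigma_\rho>\sigma_{\rho+1}$, the iterates stay near $A_\rho$ from time $(1+o(1))t_\rho$ to time $(1-o(1))t_{\rho+1}$. The corresponding result in [1] concerns a fully observed flow with eigenvalue ratios at least $10$.

## 6. Conclusion

For incoherent targets and noiseless uniform sampling, DMD with imputation finds the true matrix among the many exact fits created by an overestimated rank. It does so from a random start and along the fully observed trajectory. It remains open to obtain a sample size nearly linear in the rank, to handle noise, and to allow growing stepsizes for rectangular targets.

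# Appendix

## A. Deferred proofs

We work under the hypotheses of Theorem 3. For Theorem 1, take $\delta=1$.

### A.1. Reduced dynamics

Both models have the form

$$B_t=A-A^-+\Xi\odot(A-Z_{t-1}).$$

In the PSD model, $\Xi=\Omega/p-\mathbf{11}^\top$ and $A^-=0$, and we let $U^-$ have no columns. In the rectangular model, $\Xi=2\,\mathrm{dil}(\Omega/p-\mathbf{11}^\top)$, $U^-=\frac1{\sqrt2}\binom{U_1}{-U_2}$ and $A^-=U^-\Sigma U^{-\top}$. In both, the entries of $\Xi$ on and above the diagonal are independent, centered, bounded by $2/p$, and of variance at most $4/p$.

**Parameters.** Let $e_t$ be the deterministic envelope of Lemma 8. Set

$$k=r_A+r,\quad \beta=C_0\mu_0r\log m,\quad \nu=\sqrt{\beta/m},\quad N=C_3rr_AL,\quad \zeta=\sqrt{N/m},$$

$$\tau=\frac{\theta q}{6\sqrt{mr}},\quad \gamma=C_4\sqrt{\frac{\beta(\beta+N)}{mp}},\quad \Lambda=4r_A^{3/2}\ell,\quad \delta_0=\frac{\sqrt{r_A}\,\gamma\Lambda\zeta}{\tau}.$$

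The large absolute constants are fixed in the order $C_0,C_2,C_1,C_3,C_4$, where $C_1,C_2$ appear in Section A.2. The constant in (5) is fixed last. Since

$$\delta_0^2\lesssim\frac{\mu_0^2r^4r_A^6L^5}{\theta^2q^2mp},$$

we may assume $\delta_0\le c\delta$ with $c$ as small as needed. Because $p\le1$, we may also assume that $m$ is large, $k\le m/100$, $2^{-\ell}\le\tau\le\zeta\le\gamma\le1$ and $\gamma\Lambda\le\delta_0$. Write

$$\|W\|_\star=\max\{\|W\|_F,\ \|W\|_{2,\infty}/\nu\}.$$

**Initialization.** The estimates $Z_t$ depend on $X_0$ only through its range, which we take to be that of a standard Gaussian $W\in\mathbb R^{m\times r}$. Let $W_\perp$ be the projection of $W$ onto the orthogonal complement of $[U,U^-]$. Multiply $U^\top W$, $U^{-\top}W$ and $W_\perp$ on the right by $(W_\perp^\top W_\perp)^{-1/2}$ to obtain $a$, $a^-$ and $V$.

Then $X_0$ has the range of $Ua+U^-a^-+V$. Moreover, $V$ is a uniform orthonormal frame in that complement, independent of $(\Xi,a,a^-)$. Put $F=[U,V]$. A *run* is a tuple $(\Xi,a,a^-,V)$. It is *admissible* if

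$$\|\Xi\|\le\gamma/\nu^2,\qquad\|F\|_{2,\infty}\le\nu,\qquad\sigma_{r_A}(a)\ge\tau,\qquad\|a\|,\|a^-\|\le\zeta .$$

Standard Gaussian tail bounds show the following outside an event of probability $m^{-12}$. The singular values of $W_\perp$ lie in $[\sqrt m/2,2\sqrt m]$, and $\|U^\top W\|$, $\|U^{-\top}W\|$, $\|W_\perp\|_{2,\infty}$ are all $\lesssim\sqrt{r\log m}$. By Lemma 13(a) and (c), the run is therefore admissible with probability at least $1-\theta^q-m^{-11}$.

**A moving frame.** Define the $k\times k$ matrices

$$\bar\Sigma=\mathrm{diag}(\Sigma,0),\qquad\Delta_t=I+\eta_t\bar\Sigma,\qquad D_t=\prod_{s<t}\Delta_s.$$

The subscripts "top" and "bot" refer to the first $r_A$ and the last $r$ rows. Starting from $K_0=[0,U^-a^-]$ and $y_0=\binom aI$, let

$$H_t=F+K_t,\quad Q_t=K_t\bar\Sigma,\quad R_t=\big(\Xi\odot(A-Z_{t-1})\big)H_t,\quad\Gamma_t=F^\top R_t,$$

$$K_{t+1}(\Delta_t+\eta_t\Gamma_t)=(I-\eta_tA^-)K_t+\eta_t(R_t-F\Gamma_t),\qquad y_{t+1}=(\Delta_t+\eta_t\Gamma_t)y_t .$$

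As long as $\Delta_t+\eta_t\Gamma_t$ is invertible, induction gives $F^\top K_t=0$ and

$$(I+\eta_tB_t)H_t=H_{t+1}(\Delta_t+\eta_t\Gamma_t).$$

Hence $X_t$ is well defined and has the range of $H_ty_t$. The recursion for $K_t$ can also be written as

$$K_{t+1}\Delta_t=(I-\eta_tA^-)K_t+\eta_tJ_t,\qquad J_t=R_t-H_{t+1}\Gamma_t. \tag{7}$$

**The residual.** Let $\Pi(y)$ be the orthogonal projector onto the range of $y$, and let $O(y)=(I-\Pi(y))\bar\Sigma$. Dropping the index $t$, we have $XX^\top=H\hat\Pi H^\top$, where

$$\hat\Pi=\Pi(I+\Pi K^\top K\Pi)^{-1}=\Pi-\hat\Pi K^\top K\Pi .$$

Also $H^\top BH=\bar\Sigma-K^\top A^-K+H^\top R$ and $A=H\bar\Sigma H^\top-QH^\top-FQ^\top$. Therefore

$$\begin{aligned}A-Z&=HEH^\top-QH^\top-FQ^\top,\\ E&=\hat O+\hat\Pi\hat O^\top+\hat\Pi(K^\top A^-K-H^\top R)\hat\Pi,\\ \hat O&=(I-\hat\Pi)\bar\Sigma=O+\hat\Pi K^\top(Q-KO).\end{aligned}\tag{8}$$

Each term of $E$ contains exactly one factor among $O,Q,A^-K,R$, possibly transposed. When $\|K\|\le1$, the other factors are bounded in spectral norm and Lipschitz in $(\Pi,K,F)$ in Frobenius norm.

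Set $H_{-1}=F$, $Q_{-1}=0$, $E_{-1}=\bar\Sigma$ and $e_{-1}=e_0$. With $\mathcal T(W_1,W_2,W_3)=(\Xi\odot(W_1W_2^\top))W_3$, equation (8) gives

$$R_t=\mathcal T(H_{t-1}E_{t-1}-Q_{t-1},\,H_{t-1},\,H_t)-\mathcal T(F,\,Q_{t-1},\,H_t). \tag{9}$$

**Free trajectories.** For $\alpha\in\mathbb R^{r_A\times r}$, let $y_s^\alpha=D_s\binom\alpha I$. We compare trajectories by

$$\mathrm{dist}_t(y,y')=\max_{s\le t}\big\{\|\Pi(y_s)-\Pi(y'_s)\|_F+\|O(y_s)-O(y'_s)\|_F/e_s\big\}.$$

Let $\pi_j(s)=\prod_{u<s}(1+\eta_u\sigma_j)$. Apply $y_s^a$ to the $j$-th column of $a^\dagger/\pi_j(s)$, where $j\le r_A$. This shows that the $j$-th coordinate vector is within $1/(\tau\pi_j(s))$ of the range of $y_s^a$. By Lemma 8(a), admissible runs satisfy

$$\|O(y_s^a)\|_F\le e_s. \tag{10}$$

### A.2. Regular runs follow the free trajectory

Let $\mathrm{row}(W,W')=\max_i\|W^\top\mathrm{diag}(\Xi_{i,\cdot})W'\|$ and $I_\zeta=\mathrm{diag}(I_{r_A},\zeta I_r)$. Consider the row condition and the leakage condition

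$$\mathrm{row}(H_{s-1},H_s)\le\gamma,\qquad\mathrm{row}(Q_{s-1},H_s)\le\gamma e_s, \tag{R$_s$}$$

$$\|(\Gamma_sx)_{\rm top}\|\le C_1\gamma e_s\|I_\zeta x\|\quad\text{for all }x\in\mathrm{range}(y_s). \tag{L$_s$}$$

A run is *$t$-regular* if it is admissible and satisfies both conditions for all $0\le s<t$.

**Lemma 4.** *Let $\delta_1=C(C_1+C_2)\delta_0\le1$. A $t$-regular run is well defined up to time $t$, and for $s\le t$,*

$$\|K_s\|_\star+\frac{\|Q_s\|_\star+\|A^-K_s\|_F}{e_s}\le\delta_1,\qquad\mathrm{dist}_t(y,y^a)\le\delta_1. \tag{11}$$

*For $s<t$, and also for $s=t$ if $(\mathrm R_t)$ holds,*

$$\|R_s\|_\star\le C_2\gamma e_s,\qquad\|E_s\|_F\lesssim e_s. \tag{12}$$

*A $(T_\star+2)$-regular run satisfies (11) and (12) at all times, with $\|\cdot\|_F$ in place of $\|\cdot\|_\star$.*

*Proof.* We use induction on $t$, assuming the bound on $R_s$ for $s<t$. Hidden constants in this proof do not depend on $C_1$ or $C_2$.

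*Step 1: the frame.* Since $\eta_s\|\Gamma_s\|\le C_2\gamma\Lambda<1$, the matrices $\Delta_s+\eta_s\Gamma_s$ are invertible. Let $w=\max_{s\le t}\|K_s\|_\star$. Then

$$\|J_s\|_\star\le C_2\gamma(2+w)e_s,\qquad\|K_0\|_\star\le\sqrt{r_A}\,\zeta\le\gamma\Lambda.$$

By Lemma 9, the first expression in (11) is $\lesssim C_2\gamma\Lambda(2+w)$. Absorbing $w$ proves the first bound.

*Step 2: the alignment.* By $(\mathrm L_s)$, the map $I_\zeta x\mapsto(\Gamma_sx)_{\rm top}$, defined for $x\in\mathrm{range}(y_s)$, extends to an $r_A\times k$ matrix $\Upsilon_s$ of norm at most $C_1\gamma e_s$. Let $\tilde\Gamma_s$ have top rows $\Upsilon_sI_\zeta$ and the bottom rows of $\Gamma_s$. Then $\tilde\Gamma_sy_s=\Gamma_sy_s$, and

$$\|\tilde\Gamma_s\|_F,\ \|I_\zeta\tilde\Gamma_sI_\zeta^{-1}\|_F\le\xi e_s,\qquad\xi=(C_1+C_2)\sqrt{r_A}\,\gamma .$$

Let $\tilde G_s$ and $\tilde\alpha$ be given by Lemma 12(a) for $\tilde\Gamma$. By uniqueness, $I_\zeta\tilde G_sI_\zeta^{-1}$ is the solution for $I_\zeta\tilde\Gamma I_\zeta^{-1}$. Hence

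$$\|\tilde\alpha-a\|_F=\Big\|(I_\zeta\tilde G_0I_\zeta^{-1}-I)\binom a{\zeta I}\Big\|_F\lesssim\xi\Lambda\zeta=(C_1+C_2)\delta_0\tau .$$

Thus $\tilde\alpha=a(I+W)$, where $W=a^\dagger(\tilde\alpha-a)$ satisfies $\|W\|_F\lesssim(C_1+C_2)\delta_0$. Lemma 11, applied with $\mathrm{diag}(I,(I+W)^{-1})$, and (10) give $\mathrm{dist}_t(y^a,y^{\tilde\alpha})\lesssim(C_1+C_2)\delta_0$. Lemma 12(b), applied to the zero sequence and $\tilde\Gamma$, now proves the second bound in (11).

*Step 3: the residual.* By (10) and (11), $\|O(y_s)\|_F\le2e_s$. So (8) gives $\|E_s\|_F\lesssim e_s$ for $s<t$. If $(\mathrm R_t)$ holds, then (9) and Lemma 10 give $\|R_t\|_\star\lesssim\gamma e_t$. Here Lemma 10(b) bounds the Frobenius norm of the second term, and Lemma 10(a) gives the other three bounds. Taking $C_2$ larger than this absolute constant closes the induction, and (8) then bounds $E_t$.

*Step 4: times $t\ge T_\star+2$.* We continue the induction in Frobenius norm only. Step 1 is unchanged. In Step 2, take $\tilde\Gamma_s=\Gamma_s$ for $s\ge T_\star+2$. By Lemma 8(c), these times add at most $C_2\gamma m^{-6}/\zeta\le\xi\Lambda$ to $\sum_s\eta_s\|I_\zeta\tilde\Gamma_sI_\zeta^{-1}\|_F$, so Step 2 remains valid.

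By (7),

$$\|K_{s+1}-K_s\|_F=\eta_s\|J_s-Q_{s+1}-A^-K_s\|_F\le3\eta_se_s.$$

So $H_s$ moves by at most $3m^{-6}$ after time $T_\star$. Together with $(\mathrm R_{T_\star+1})$ and Lemma 10(b), this gives $\|H_{t-1}\|_{2,\infty},\|H_t\|_{2,\infty}\le3\nu$ and $\mathrm{row}(H_{t-1},H_t)\le2\gamma$. These are the only row bounds used in the Frobenius part of Step 3. ∎

From now on, hidden constants may depend on $C_2$, but not on $C_1$.

### A.3. Stability at a fixed effective alignment

For a $t$-regular run, apply Lemma 12(a) to $\Gamma_0,\dots,\Gamma_{t-1}$. This gives matrices $G_0,\dots,G_t$ and the *effective alignment* $\alpha$, with $G_sy_s=y_s^\alpha$. Lemma 12(b), with two identical sequences, gives $\|O(y_s^\alpha)\|_F\lesssim e_s$.

**Lemma 5.** *Take two $t$-regular runs whose masks are equal or differ only in row and column $i$. Put*

$$b=\|H_0-H_0'\|_F,\qquad d=b+\mathrm{dist}_t(y^\alpha,y^{\alpha'})+\nu\mathbf 1\{\Xi\ne\Xi'\}.$$

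*Then for $-1\le s\le t$,*

$$\|H_s-H_s'\|_F+\|Q_s-Q'_s\|_F/e_s\lesssim b+\gamma\Lambda d.$$

*If $\Xi=\Xi'$ and both runs satisfy $(\mathrm R_t)$, then $\|\Gamma_tG_t^{-1}-\Gamma_t'G_t'^{-1}\|_F\lesssim\gamma d\,e_t$.*

*Proof.* By orthogonality, $\|F-F'\|_F\le b$ and $\|K_0-K_0'\|_F\le b$. Let

$$\xi=\gamma d+\max_{0\le s<t}\|R_s-R'_s\|_F/e_s,\qquad w=\max_{s\le t}\|H_s-H_s'\|_F,$$

where an empty maximum is zero. By (12), for $s<t$,

$$\|\Gamma_s-\Gamma_s'\|_F\lesssim\xi e_s,\qquad\|J_s-J_s'\|_F\lesssim(\xi+\gamma w)e_s.$$

Apply Lemma 9 to $K-K'$ and absorb $\gamma\Lambda w$. For $s\le t$ this gives

$$w+\frac{\|Q_s-Q_s'\|_F+\|A^-(K_s-K_s')\|_F}{e_s}\lesssim b+\Lambda\xi. \tag{13}$$

Lemma 12(b) gives $\|G_s-G_s'\|_F\lesssim\Lambda\xi$ and $\mathrm{dist}_t(y,y')\lesssim d+\Lambda\xi$. Hence (8) yields $\|E_s-E_s'\|_F\lesssim(d+\Lambda\xi)e_s$ for $s<t$.

Let $\hat R_s$ be the right side of (9) with the mask $\Xi$ and primed arguments. Replace the arguments one at a time, from left to right. For the first argument, use Lemma 10(a) and $(\mathrm R_s)$. For the other two, use Lemma 10(b) and the row bounds in (11). The result is

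$$\|R_s-\hat R_s\|_F\lesssim\gamma(d+\Lambda\xi)e_s. \tag{14}$$

If the masks agree, then $\hat R_s=R_s'$. Otherwise, each row $l\ne i$ of $\hat R_s-R_s'$ has norm $\lesssim|\Xi_{li}-\Xi'_{li}|\nu^3e_s$. Together these rows have Frobenius norm $\lesssim\|\Xi-\Xi'\|\nu^3e_s\lesssim\gamma\nu e_s$. Row $i$ of $R_s-R_s'$ has norm $\lesssim\gamma\nu e_s$ by (12).

In both cases $\xi\lesssim\gamma d+\gamma\Lambda\xi$, and so $\xi\lesssim\gamma d$. Now (13) proves the first claim. Under the additional hypotheses, (14) also holds for $s=t$. The second claim follows because $\|\Gamma_t\|_F\lesssim\gamma e_t$. ∎

### A.4. Regularity holds with high probability

Fix $t\le T_\star+1$. The *label* of a $t$-regular run lists the integer parts of all entries of $m^2\Pi(y_s^\alpha)$ and $m^2O(y_s^\alpha)/e_s$ for $s\le t$. Equal labels imply

$$\mathrm{dist}_t(y^\alpha,y^{\alpha'})\le 2k/m^2\le\min\{\nu,\zeta\}.$$

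There are at most $e^{N/2}$ labels. To see this, put $\alpha_s=(y_s^\alpha)_{\rm top}$. Then

$$I-\Pi(y_s^\alpha)=\binom I{-\alpha_s^\top}(I+\alpha_s\alpha_s^\top)^{-1}\,[\,I,\,-\alpha_s\,].$$

Each listed entry is thus a ratio of polynomials in $\alpha$ of degree at most $2r_A$, with a positive denominator. For regular runs it is $\lesssim m^2$ in absolute value. The label is therefore determined by the signs of $\mathcal O(m^4T_\star)$ fixed polynomials in $rr_A$ variables. Lemma 13(e) bounds the number of labels by $(Cm^5T_\star)^{rr_A}\le e^{N/2}$.

**Lemma 6.** *The probability that the run is $t$-regular and violates $(\mathrm R_t)$ is at most $4m^2e^{-N}$.*

*Proof.* Fix $i$. Condition on $(a,a^-,V)$ and on the mask outside row and column $i$. For each label, choose the lexicographically first value of row $i$, if one exists, that gives a $t$-regular run with this label. These primed runs do not depend on the actual row $\Xi_{i,\cdot}$.

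Let $W'$ be $H_{t-1}'$ or $Q_{t-1}'/e_t$. Both $W'$ and $H_t'$ have spectral norm at most $2$ and row norms at most $2\nu$. So $W'^\top\mathrm{diag}(\Xi_{i,\cdot})H_t'$ is a sum of independent centered matrices whose norms and total variance are $\lesssim\nu^2/p$. By Lemma 13(b), its norm exceeds $\gamma/2$ with probability at most

$$2k\exp(-c\gamma^2p/\nu^2)\le2me^{-2N}.$$

Take a union bound over labels, rows $i$, and the two choices of $W'$.

Outside this event, suppose the actual run is $t$-regular. Compare it with the primed run of the same label, and let $W$ be the unprimed version of $W'$. Lemma 5 applies with $b=0$ and $d\le2\nu$, so $\|W-W'\|_F+\|H_t-H_t'\|_F\lesssim\gamma\Lambda\nu$. By Lemma 10(b), removing the primes changes the sum by $\lesssim\|\Xi\|\nu^2\gamma\Lambda\le\gamma^2\Lambda$. This change is at most $\gamma/2$, and $(\mathrm R_t)$ follows. ∎

**Lemma 7.** *The probability that the run is $t$-regular, satisfies $(\mathrm R_t)$ and violates $(\mathrm L_t)$ is at most $e^{-N}$.*

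*Proof.* Condition on $(\Xi,a,a^-)$, and consider the frames $V$ that give a $t$-regular run satisfying $(\mathrm R_t)$. Let $\Phi$ be the upper right $r_A\times r$ block of $\Gamma_tG_t^{-1}$, so that $\|\Phi\|_F\lesssim\gamma e_t$.

Partition these frames according to the label and the integer parts of the entries of $m^2\Phi/(\gamma e_t)$. There are at most $e^N$ classes. Those of probability below $e^{-2N}$ have total probability at most $e^{-N}$. It suffices to prove $(\mathrm L_t)$ when $V$ lies in a class $\mathcal V$ of probability at least $e^{-2N}$.

Let $w\in\mathbb R^r$ be any unit vector, and put $P=I-2ww^\top$ and $\bar P=\mathrm{diag}(I,P)$. Replacing $(a,a^-,V)$ by $(aP,a^-P,VP)$ leaves every $Z_s$ unchanged. It replaces

$$H_s,\ y_s,\ \Gamma_s,\ G_s\qquad\text{by}\qquad H_s\bar P,\ \bar Py_sP,\ \bar P\Gamma_s\bar P,\ \bar PG_s\bar P .$$

Thus it preserves regularity, $(\mathrm R_t)$ and $\mathrm{dist}_t$, and it sends $(\alpha,\Phi)$ to $(\alpha P,\Phi P)$.

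The sets $\mathcal V$ and $\mathcal VP$ have the same probability. By Lemma 13(d), there are $V_1,V_2\in\mathcal V$ with $\|V_1P-V_2\|_F\lesssim\zeta$. Apply Lemma 5 to the reflected run of $V_1$ and the run of $V_2$. Here $b\lesssim\zeta$, since also $\|a^-P-a^-\|_F\le2\zeta$. Because $V,V_1,V_2$ share a class, the triangle inequality gives, for the actual run,

$$2\|\Phi w\|=\|\Phi P-\Phi\|_F\lesssim\gamma e_t\big(\zeta+\mathrm{dist}_t(y^{\alpha P},y^\alpha)\big).$$

Now $y_s^{\alpha P}=\left(\begin{smallmatrix}I&-2\alpha_sww^\top\\0&I\end{smallmatrix}\right)y_s^\alpha$. By Lemma 11, the last distance is $\lesssim\max_{s\le t}\|\alpha_sw\|=\|\alpha_tw\|$. Hence, for all $w\in\mathbb R^r$ simultaneously,

$$\|\Phi w\|\lesssim\gamma e_t(\|\alpha_tw\|+\zeta\|w\|).$$

Finally, let $x=y_tw$, so that $G_tx=\binom{\alpha_tw}w$. Then

$$\|(\Gamma_tx)_{\rm top}\|\le\|\Gamma_tG_t^{-1}\|\,\|\alpha_tw\|+\|\Phi w\|\lesssim\gamma e_t(\|\alpha_tw\|+\zeta\|w\|).$$

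The upper right block of $G_t$ vanishes, so $\|\alpha_tw\|\le2\|x_{\rm top}\|$. Also $\zeta\|w\|\le2\zeta\|x\|\le2\|I_\zeta x\|$. This proves $(\mathrm L_t)$ with an absolute constant, which we take as $C_1$. ∎

### A.5. Proof of Theorem 1

Sum Lemmas 6 and 7 over $t\le T_\star+1$, with $C_3\ge20$, and add the probability of inadmissibility. The run is $(T_\star+2)$-regular with probability at least $1-\theta^q-m^{-10}$. On this event, Lemma 4 and (8) give $\|A-Z_t\|_F\lesssim e_t$ for every $t$. Lemma 8(c) finishes the proof. ∎

### A.6. Proof of Theorem 3

Work on the same event, and let $P_t=F\,\Pi(y_t^a)F^\top$. Setting $K,Q,R$ to zero and $y$ to $y^a$ turns the right side of (8) into $A-P_tAP_t$. Lemma 4 therefore gives

$$\|X_tX_t^\top-P_t\|_F\lesssim\delta_1,\qquad\|Z_t-P_tAP_t\|_F\lesssim\delta_1e_t .$$

The fully observed run has $\Xi=0$, so it is regular and obeys the same bounds. Since $\delta_1\le c\delta$, the first claim follows.

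Now assume (6). Then $t\eta\sigma_\rho\ge\frac12\log m\ge2$. This has two consequences. First, $e_t\lesssim\sqrt{r_A}\,\sigma_\rho$ by Lemma 8(b). Second, $\sigma/(1+\eta\sigma)^t$ is nonincreasing on $[\sigma_\rho,\sigma_1]$. The estimate preceding (10) then gives

$$\|(I-P_t)A_\rho\|_F\le\frac{\sqrt{r_A}\,\sigma_\rho}{\tau\pi_\rho(t)}.$$

Let $U_{>\rho}$ consist of the last $r_A-\rho$ columns of $U$. Since $y_t^{a\top}y_t^a\succeq I$, we have $\|P_tU_{>\rho}\|\le\zeta\pi_{\rho+1}(t)$. Using (6),

$$\|P_tAP_t-A_\rho\|_F\le\sqrt{r_A}\,\sigma_\rho\Big(\frac2{\tau\pi_\rho(t)}+\zeta^2\pi_{\rho+1}(t)^2\Big)\lesssim\delta\sqrt{r_A}\,\sigma_\rho .$$

Combining this with the bound on $Z_t-P_tAP_t$ proves the second claim. ∎

## B. Useful lemmas

For $s<t$ and $j\le r_A$, define

$$\omega_j(s,t)=\frac{\sigma_j}{1+\eta_s\sigma_j}\prod_{s<u<t}\frac{1+\eta_u\sigma_j/2}{1+\eta_u\sigma_j},\qquad\omega(s,t)=\max_j\omega_j(s,t).$$

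**Lemma 8.** *Under (4), there is a positive sequence $e_t$, depending only on $\Sigma$, $m$ and the stepsizes, with the following properties.*

*(a) $e_{t+1}\le e_t\le\frac98e_{t+1}$, and $e_t\ge\sqrt{r_A}\,\sigma_j\min\{1,2^\ell/\pi_j(t)\}$ for all $j$.*

*(b) $\sum_t\eta_te_t\le\Lambda$ and $S_te_t\le3\sqrt{r_A}\,\ell$.*

*(c) $e_t\le3\sqrt{r_A}\,\sigma_{r_A}e^{-(\vartheta_t-\ell)/10}$ when $\vartheta_t\ge\ell$, and $\sum_{t\ge T_\star}\eta_te_t\le m^{-6}$.*

*(d) $\sum_{s<t}\eta_se_s\,\omega(s,t)\le\Lambda e_t$.*

*Proof.* We take $e_t=\sqrt{r_A}\,h_t$, where $h_0=2\sigma_1$. Let

$$\lambda_t=\min\{\sigma_j:2\sigma_j\ge h_t\},\qquad x_t=\min\{\eta_t\lambda_t,1\}.$$

Call step $t$ *idle* if $\lambda_tS_t<\ell$, and then set $h_{t+1}=h_t$. Otherwise call it *active*, and set $h_{t+1}=h_t/(1+x_t/8)$. By (4), $\sigma_jS_t<\ell$ implies $\eta_t\sigma_j\le1$, and active steps satisfy $\eta_t\le x_tS_t/\ell$.

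(a) Let $s_j$ be the first time with $h_s\le2\sigma_j$, and let $T_j$ be the first time with $\sigma_jS_t\ge\ell$. Steps in $[s_j,T_j)$ are idle, so $h_t\ge\sigma_j$ up to time $\max\{s_j,T_j\}$. For $u\ge s_j$ we have $\lambda_u\le\sigma_j$, and hence

$$h_u\le(1+v_u/4)h_{u+1},\qquad v_u=\frac{\eta_u\sigma_j}{1+\eta_u\sigma_j}. \tag{15}$$

So $h_t\pi_j(t)$ is nondecreasing from time $s_j$ on. Since $1+x\ge2^x$ on $[0,1]$, we have $\pi_j(T_j)\ge2^\ell$. This proves (a).

(b) An idle step increases $S_th_t$ by $\eta_th_t$, and it ends with $S_{t+1}h_{t+1}\le2\lambda_tS_{t+1}\le2(\ell+1)$. The idle steps with a given value of $\lambda_t$ therefore contribute at most $2(\ell+1)$ to $\sum_t\eta_th_t$. Since $\ell\ge100$, an active step satisfies

$$S_{t+1}h_{t+1}\le(1-x_t/10)S_th_t,\qquad\eta_th_t\le\tfrac{10}\ell(S_th_t-S_{t+1}h_{t+1}). \tag{16}$$

Thus $S_th_t\le2(\ell+1)$ always, and $\sum_t\eta_th_t\le2r_A(\ell+1)(1+10/\ell)\le3r_A\ell$.

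(c) The condition $\vartheta_t\ge\ell$ is equivalent to $t\ge T_{r_A}$, and $\vartheta_{T_{r_A}}\le\ell+1$. From that time on, all steps are active. By (16), $S_th_t\le3\ell e^{-(\vartheta_t-\ell)/10}$. Dividing by $S_t\ge\ell/\sigma_{r_A}$ gives the first claim. Summing (16) gives $\sum_{t\ge T_\star}\eta_th_t\le30m^{-10}$, which gives the second.

(d) The factors in the product defining $\omega_j$ equal $1-v_u/2$. For $u\ge s_j$, (15) gives

$$h_u(1-v_u/2)\le(1-v_u/4)h_{u+1}.$$

If $s<s_j$, this and $\sigma_j\le h_{\min\{t,s_j\}}$ imply $\omega_j(s,t)\le h_t$. The remaining terms telescope:

$$\sum_{s_j\le s<t}\eta_sh_s\omega_j(s,t)\le\tfrac98h_t\sum_{s<t}v_s\prod_{s<u<t}(1-v_u/4)\le\tfrac92h_t .$$

Hence $\sum_{s<t}\eta_sh_s\omega(s,t)\le(3r_A\ell+\frac92r_A)h_t\le\Lambda h_t$. ∎

**Lemma 9.** *Suppose $K_{s+1}\Delta_s=(I-\eta_sA^-)K_s+\eta_sJ_s$, with $K_0\bar\Sigma=0$ and $\|J_s\|_\star\le\xi e_s$ for $s<t$. Then*

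$$\|K_t\|_\star+\frac{\|K_t\bar\Sigma\|_\star+\|A^-K_t\|_F}{e_t}\lesssim\|K_0\|_\star+\xi\Lambda .$$

*The same holds with $\|\cdot\|_F$ in place of $\|\cdot\|_\star$ throughout.*

*Proof.* With $W_s=\prod_{s\le u<t}(I-\eta_uA^-)$, we have

$$K_t=W_0K_0+\sum_{s<t}\eta_sW_{s+1}J_sD_sD_t^{-1}.$$

Each $W_s$ has the form $I-U^-DU^{-\top}$ with $0\preceq D\preceq I$. Left multiplication by $W_s$ therefore does not increase $\|\cdot\|_F$ and at most doubles $\|\cdot\|_\star$. Moreover,

$$\|D_sD_t^{-1}\|\le1,\quad\|D_sD_t^{-1}\bar\Sigma\|\le\omega(s,t),\quad\|A^-W_{s+1}\|\le2\omega(s,t),\quad\|A^-W_0\|\le\max_j\frac{\sigma_j}{\pi_j(t)}\le e_t .$$

Now apply Lemma 8(b) and (d). ∎

**Lemma 10.** *Let $W_1,W_2,W_3\in\mathbb R^{m\times k}$, and put $n=\min\{\|W_2\|_F\|W_3\|_{2,\infty},\ \|W_2\|_{2,\infty}\|W_3\|_F\}$.*

*(a) Each row of $\mathcal T(W_1,W_2,W_3)$ has norm at most $\mathrm{row}(W_2,W_3)$ times that of the same row of $W_1$.*

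*(b) $\mathrm{row}(W_2,W_3)\le\|\Xi\|\,n$ and $\|\mathcal T(W_1,W_2,W_3)\|_F\le\|\Xi\|\,\|W_1\|_{2,\infty}\,n$.*

*Proof.* Row $i$ of $\mathcal T$ is row $i$ of $W_1$ times $W_2^\top\mathrm{diag}(\Xi_{i,\cdot})W_3$, which proves (a). Let $W$ be the matrix whose rows are the Kronecker products of corresponding rows of $W_2$ and $W_3$. Then

$$\sum_i\|W_2^\top\mathrm{diag}(\Xi_{i,\cdot})W_3\|_F^2=\|\Xi W\|_F^2\le\|\Xi\|^2n^2,$$

which proves (b). ∎

**Lemma 11.** *Suppose $\mathrm{range}(y')=W\,\mathrm{range}(y)$, where $W$ is invertible and $W\bar\Sigma=\bar\Sigma$. Then*

$$\|\Pi(y)-\Pi(y')\|_F\le\sqrt2\|W-I\|_F,\qquad\|O(y)-O(y')\|_F\le3\|W-I\|_F\|O(y)\|.$$

*Proof.* Projectors of equal rank satisfy $\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi')\Pi\|_F$. The identity $(I-\Pi')W\Pi=0$ then gives the first bound. It also gives $O'=(I-\Pi')WO$. Hence $O'-O=(I-\Pi')(W-I)O+(\Pi-\Pi')O$, which gives the second. ∎

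**Lemma 12.** *Put $\sigma_j=0$ for $j>r_A$. Let $y_0=\binom aI$ and $y_{s+1}=(\Delta_s+\eta_s\Gamma_s)y_s$ for $s<t$, with arbitrary $\Gamma_s\in\mathbb R^{k\times k}$.*

*(a) If $g=\sum_{s<t}\eta_s\|\Gamma_s\|_F\le1/10$, there are unique $G_0,\dots,G_t$ with*

$$G_{s+1}(\Delta_s+\eta_s\Gamma_s)=\Delta_sG_s,\qquad(G_0-I)_{ij}=0\ \text{ if }\sigma_i\le\sigma_j,\qquad(G_t)_{ij}=0\ \text{ if }\sigma_i>\sigma_j .$$

*They satisfy $\|G_s-I\|_F\le2g$, and there is an $\alpha$ with $G_sy_s=y_s^\alpha$ for all $s\le t$.*

*(b) Take two such systems, possibly with different initial matrices $a,a'$. Suppose that*

$$\|\Gamma_s\|_F,\|\Gamma_s'\|_F\le\frac{e_s}{10\Lambda},\quad\|\Gamma_s-\Gamma_s'\|_F\le\xi e_s\quad(s<t),\qquad\|O(y_s)\|_F\le2e_s\quad(s\le t).$$

*Then $\|G_s-G_s'\|_F\lesssim\xi\Lambda$, $\|O(y_s^\alpha)\|_F\lesssim e_s$, and*

$$\mathrm{dist}_t(y,y')\lesssim\xi\Lambda+\mathrm{dist}_t(y^\alpha,y^{\alpha'}).$$

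*Proof.* (a) Put $f_u=G_{u+1}\Gamma_u$. The conditions are equivalent to

$$(G_s-I)_{ij}=\begin{cases}\displaystyle-\sum_{u<s}\frac{\eta_u(f_u)_{ij}}{1+\eta_u\sigma_j}\prod_{u<v<s}\frac{1+\eta_v\sigma_i}{1+\eta_v\sigma_j},&\sigma_i\le\sigma_j,\\[3ex]\displaystyle\sum_{s\le u<t}\frac{\eta_u(f_u)_{ij}}{1+\eta_u\sigma_i}\prod_{s\le v<u}\frac{1+\eta_v\sigma_j}{1+\eta_v\sigma_i},&\sigma_i>\sigma_j.\end{cases}\tag{17}$$

Every coefficient of $\eta_u(f_u)_{ij}$ has absolute value at most one. So (17) is a fixed point equation for an affine contraction with constant $g$ in the norm $\max_s\|\cdot\|_F$. This gives existence, uniqueness and the bound. Finally, $G_sy_s=D_sG_0y_0$, and the bottom rows of $G_0$ are $[0,I]$.

(b) We have

$$\|f_u-f_u'\|_F\le2\xi e_u+\frac{e_u}{10\Lambda}\max_s\|G_s-G'_s\|_F.$$

By (17), it follows that $\|G_s-G_s'\|_F\le3\xi\Lambda$ and $\|f_u-f_u'\|_F\le3\xi e_u$.

Fix $s$ and drop it from the notation. Write $G\bar\Sigma=\bar\Sigma G^\flat+G^\sharp$, where

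$$(G^\flat-I)_{ij}=\frac{\sigma_j}{\sigma_i}(G-I)_{ij}\ \text{ if }\sigma_i\ge\sigma_j/2>0,\qquad G^\sharp_{ij}=\sigma_jG_{ij}\ \text{ if }\sigma_i<\sigma_j/2,$$

and all other entries of $G^\flat-I$ and $G^\sharp$ are zero. Then $\|G^\flat-I\|_F\le2/5$ and $\|G^\flat-G'^\flat\|_F\lesssim\xi\Lambda$. By (17), the coefficient of $\eta_u(f_u)_{ij}$ in $G^\sharp_{ij}$ is at most $\omega(u,s)$ in absolute value. Lemma 8(d) gives $\|G^\sharp\|_F\le e_s$ and $\|G^\sharp-G'^\sharp\|_F\lesssim\xi\Lambda e_s$.

Let $\Psi=(I-\Pi(y^\alpha))G$, whose kernel is the range of $y$. With $\Pi=\Pi(y)$ and $O=O(y)$, we have $\Psi\Pi=0$ and $I-\Pi=(I-\Pi)G^{-1}\Psi$. Consequently,

$$\begin{aligned}\Psi O=\Psi\bar\Sigma&=O(y^\alpha)G^\flat+(I-\Pi(y^\alpha))G^\sharp,\\(I-\Pi')\Pi&=(I-\Pi')G'^{-1}(\Psi'-\Psi)\Pi,\\O&=(I-\Pi)G^{-1}\Psi\bar\Sigma .\end{aligned}$$

Put $d=\xi\Lambda+\mathrm{dist}_t(y^\alpha,y^{\alpha'})$. Since $\|(G^\flat)^{-1}\|\le2$, the first identity gives $\|\Psi\bar\Sigma\|_F+\|O(y^\alpha)\|_F\lesssim e_s$. Subtracting its primed version gives $\|(\Psi-\Psi')\bar\Sigma\|_F\lesssim d\,e_s$. The second identity gives $\|\Pi-\Pi'\|_F\lesssim d$. The third then gives $\|O-O'\|_F\lesssim d\,e_s$. ∎

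**Lemma 13 (Known results).**

*(a) [21, Corollary 3.12 and Remark 3.13] Let a symmetric $m\times m$ matrix have independent centered entries on and above the diagonal, bounded by $b$, with row sums of variances at most $v$. Its norm exceeds $C\sqrt v+x$ with probability at most $me^{-cx^2/b^2}$. In particular, if $mp\ge\log m$, then $\|\Xi\|\lesssim\sqrt{m/p}$ with probability at least $1-m^{-12}$.*

*(b) [22, Theorem 1.6] Let $W_j$ be independent centered $k\times k$ matrices with $\|W_j\|\le b$. Suppose that $\|\sum_j\mathbb EW_jW_j^\top\|$ and $\|\sum_j\mathbb EW_j^\top W_j\|$ are at most $v$. Then $\mathbb P(\|\sum_jW_j\|\ge x)\le2k\exp(-x^2/(2v+2bx/3))$.*

*(c) [23, Proposition A.3] The smallest singular value of a standard Gaussian $r_A\times r$ matrix is below $\theta q/(e\sqrt r)$ with probability at most $\theta^q$. For $r_A=1$, this follows from the Chernoff bound for the lower tail of $\chi_r^2$.*

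*(d) [24, Theorem 5.17, applied to the first $r$ columns in $SO(n)$] Let $r<n$ and $x\ge1$. Two measurable subsets of $\mathsf{St}(n,r)$, each of uniform probability at least $e^{-x}$, contain points at Frobenius distance $\lesssim\sqrt{x/n}$.*

*(e) [Warren's theorem; 25, Proposition 5.5] Any $n'\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(8edn'/n)^n$ sign patterns in $\{-,0,+\}^{n'}$.*
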